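\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newcommand\R{\mathbb R}
\newcommand\B{\mathbb B}
\newcommand\Sph{\mathbb S}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\ip[2]{\langle#1,#2\rangle}
\newcommand\dd{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rge}{rge}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

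\begin{document}

\title{Existence of critical multipliers in generalized nonlinear programming and the dimension of the set they form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Critical Lagrange multipliers slow down Newton-type methods, and several stability properties are known to exclude them. We determine when they are absent at a local minimizer whose multipliers need not be unique. For nonlinear programs satisfying a weak qualification condition, this happens only in the classical situation where the second-order sufficient condition holds at \emph{every} multiplier. The same is true for second-order cone and semidefinite programs under strict complementarity, and without it for a slightly relaxed notion of criticality. The proof rests on a topological theorem of the alternative. We then show that, under strict complementarity and the weak second-order sufficient condition, the critical multipliers in the relative interior of the multiplier set have local codimension $1$, $2$, $3$, $5$, or $9$. All five values occur. Finally, we disprove the conjecture of Benko and Mehlitz that strict complementarity implies fuzzy inner calmness* of the multiplier mapping, and we prove it for reducible problems in the directions needed for isolated calmness.
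\end{abstract}

\noindent\textbf{MSC (2020):} 49J52, 49J53, 90C30, 90C31, 55R40

\section{Introduction}\label{sec:intro}

This paper grew out of a question left by the work of Benko and Mehlitz \cite{BM}: which optimization problems have no critical multipliers? Such multipliers were introduced by Izmailov \cite{Izm} and carried over to composite and conic models in \cite{MS18,MS19}. They tend to attract the dual iterates of Newton-type methods and to destroy superlinear convergence, see \cite{IS15}. A multiplier at which the second-order sufficient condition (SOSC) holds is noncritical. The converse fails, even at minimizers. One might therefore expect the absence of critical multipliers to be a much weaker requirement than SOSC at every multiplier. We show that, at local minimizers, it is not.

We work with the generalized nonlinear program
\begin{equation}\label{eq:CP}\tag{CP}
\min_x\quad f_0(x)+g(F(x)),
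\end{equation}
where $f_0\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are of class $C^2$ and $g\colon\R^m\to\R\cup\{\infty\}$ is proper, lower semicontinuous, and convex. With $f(x,u):=f_0(x)+g(F(x)+u)$, the stationary points under canonical perturbations are collected in
\[
M(v,u):=\{x\mid v\in\partial_xf(x,u)\}.
\]
By \cite[Corollary~4.3]{BM}, isolated calmness of $M$ excludes critical multipliers. The converse holds under the basic qualification condition and a property of the multiplier mapping called fuzzy inner calmness*.

Our contributions are as follows. They concern \emph{reducible} functions $g$, a class which covers nonlinear, second-order cone, and semidefinite programming.
\begin{itemize}
\item We characterize the absence of critical multipliers at a local minimizer (Theorem~\ref{thm:main}).\\
If $g$ is polyhedral or strict complementarity holds, it is equivalent to SOSC at every multiplier. For all other reducible $g$, the same is true of quasi-critical multipliers, which are defined through the second-order subproblem. Exact penalization suffices as a qualification condition. No qualification condition is needed if abnormal multipliers are counted as well. For instance, consider a local minimizer of an equality-constrained problem at which a multiplier exists and the constraint Jacobian is neither surjective nor injective. It always has a critical Fritz John multiplier (Corollary~\ref{cor:line}).
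\item We determine how small the set of critical multipliers can be (Theorem~\ref{thm:dim}).\\
Assume strict complementarity and the weak form of SOSC, in which the multiplier may depend on the direction. Within the relative interior of the multiplier set, the critical multipliers then have codimension $1$, $2$, $3$, $5$, or $9$ at each of their points, whatever the size of the problem. The last four values are realized by the Hopf maps. Without strict complementarity, every positive codimension occurs.
\item We settle the conjecture in \cite[Remark~3.11]{BM} that strict complementarity yields fuzzy inner calmness*.\\
It fails for a linear semidefinite program with $3\times3$ matrices (Example~\ref{ex:sdp}). For reducible $g$ and under the basic qualification condition, it holds in all directions relevant to the isolated calmness of $M$ (Proposition~\ref{prop:fic}).
\end{itemize}

When the multiplier is unique, the first result is elementary. The second-order necessary condition then holds at that multiplier, and noncriticality makes it strict. This mechanism underlies the characterizations of isolated calmness of the primal-dual mapping in \cite{DR,DSZ}. When multipliers are not unique, the necessary condition only provides one multiplier for each direction. Examples of Arutyunov and Anitescu show that no single multiplier may serve all directions, see \cite{Aru,Ani}. Additional assumptions, typically rank conditions, are used to obtain one, see \cite{AH} for recent results. We impose no such condition. Earlier criteria for excluding critical multipliers are stability properties, namely full stability \cite[Theorem~5.1]{MS18} and isolated calmness of $M$ \cite{BM}. Tilt stability does not suffice, see \cite[Remark~8.6]{GM}. Our result also shows that Robinson's sufficient condition for upper Lipschitz stability in nonlinear programming \cite{Rob} is necessary at local minimizers.

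Our topological arguments have precedents in other areas. Agrachev's theory \cite{Agr,AL} describes the solution set of a system of quadratic inequalities through the inertia of the linear combinations of the forms. For quadratic forms on a subspace, our theorem of the alternative can be deduced from that theory. Our proof is different and applies to cones and to nonsmooth functions. Inertia indices also enter Arutyunov's optimality conditions for abnormal problems \cite{Aru}. Vector bundles were used to study linear families of symmetric matrices in \cite{ALP,FRS}. The restriction on the codimension ultimately comes from a theorem of Milnor \cite{Mil}.

Section~\ref{sec:prelim} fixes the terminology and computes the second-order objects associated with reducible functions. Section~\ref{sec:existence} contains the theorem of the alternative and the existence results. Section~\ref{sec:dim} is concerned with dimension, and Section~\ref{sec:sc} with strict complementarity and isolated calmness. We end with some comments in Section~\ref{sec:concl}.

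\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and the model problem}

We follow \cite{RW}. The unit sphere of $\R^n$ is $\Sph$, and $\B$ denotes a closed unit ball. For a convex set $D$, we write $\ri D$, $T_D$, and $N_D$ for its relative interior, tangent cone, and normal cone. The polar of a cone $K$ is $K^\circ$. A convex function is \emph{polyhedral} if its epigraph is.

Let $L(x,y):=f_0(x)+\ip y{F(x)}$. The multiplier mapping is
\[
Y(v,u,x):=\{y\in\partial g(F(x)+u)\mid\nabla_xL(x,y)=v\}.
\]
Throughout, we fix a point $\bar x$ whose set of multipliers $\Lambda:=Y(0,0,\bar x)$ is \emph{nonempty}, and we put
\[
\bar z:=F(\bar x),\qquad A:=F'(\bar x),\qquad H(y):=\nabla^2_{xx}L(\bar x,y).
\]
The set $\Lambda$ is closed and convex. The nonzero elements of its recession cone $\partial^\infty g(\bar z)\cap\ker A^\top$ are the \emph{abnormal multipliers}. The word multiplier alone always refers to an element of $\Lambda$. The \emph{basic qualification condition} requires that there be no abnormal multipliers. \emph{Strict complementarity} means $\Lambda\cap\ri\partial g(\bar z)\neq\emptyset$. It is automatic for equality constraints, where $g=\delta_{\{0\}}$.

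The mapping $M$ is \emph{isolatedly calm} at $((0,0),\bar x)$ if, for some $\kappa>0$, we have $\norm{x-\bar x}\le\kappa\norm{(v,u)}$ whenever $x\in M(v,u)$ is close to $\bar x$.

\subsection{Critical and quasi-critical multipliers}

A multiplier $y$ is \emph{critical} if there are $d\neq0$ and $\eta$ such that
\begin{equation}\label{eq:critical}
H(y)d+A^\top\eta=0,\qquad\eta\in D(\partial g)(\bar z,y)(Ad),
\end{equation}
where $D(\partial g)$ is the graphical derivative, see \cite[Definition~4.1]{BM}. Using the second subderivative
\[
\dd^2g(\bar z,y)(w):=\liminf_{t\downarrow0,\,w'\to w}\frac{g(\bar z+tw')-g(\bar z)-t\ip y{w'}}{t^2/2},
\]
we define
\begin{equation}\label{eq:q}
q_y(d):=\ip{H(y)d}d+\dd^2g(\bar z,y)(Ad).
\end{equation}
We say that \emph{SOSC holds at $y$} if $q_y>0$ on $\Sph$. The \emph{weak SOSC} requires that, for each $d\in\Sph$, there be some $y\in\Lambda$ with $q_y(d)>0$.

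The above difference quotients are nonnegative and affine in $y$. Hence $q_y(d)$ is concave in $y$, in the sense that
\begin{equation}\label{eq:concave}
q_{(1-t)y+ty'}(d)\ge(1-t)q_y(d)+tq_{y'}(d),\qquad t\in(0,1),
\end{equation}
where the value $\infty$ is allowed.

Suppose that $g$ is twice epi-differentiable at $\bar z$ for $y$, i.e., that the difference quotients epi-converge. Then $\dd^2g(\bar z,y)$ is proper, lower semicontinuous, convex, and positively homogeneous of degree $2$, and
\begin{equation}\label{eq:proto}
D(\partial g)(\bar z,y)=\tfrac12\partial\bigl(\dd^2g(\bar z,y)\bigr),
\end{equation}
see \cite[Proposition~13.20, Theorem~13.40]{RW}.

\begin{definition}
Let $g$ be twice epi-differentiable at $\bar z$ for $y\in\Lambda$. We call $y$ \emph{quasi-critical} if $q_y$ has a nonzero stationary point, i.e., if $0\in\partial q_y(d)$ for some $d\ne0$.
\end{definition}

By \eqref{eq:proto}, critical multipliers are quasi-critical. The two notions agree if the subdifferential chain rule holds for $\dd^2g(\bar z,y)\circ A$, as observed in \cite[Section~4]{BM} and \cite[Section~3]{Sar}. If $d$ is stationary for $q_y$, differentiating $t\mapsto q_y(td)=t^2q_y(d)$ at $t=1$ gives $q_y(d)=0$. Conversely, the zeros of a nonnegative function are stationary. Thus
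\begin{equation}\label{eq:sosc}
\text{SOSC holds at }y\quad\Longleftrightarrow\quad q_y\ge0\text{ and $y$ is not quasi-critical}.
\end{equation}

\subsection{Reducible functions}

\begin{definition}
The function $g$ is \emph{reducible} at $\bar z$ if
\[
g(z)=g(\bar z)+\sigma(\Xi(z))\qquad\text{for all $z$ near $\bar z$},
\]
where $\sigma\colon\R^\ell\to\R\cup\{\infty\}$ is proper, lower semicontinuous, and sublinear, $\Xi$ is of class $C^2$, $\Xi(\bar z)=0$, and $\Xi'(\bar z)$ is surjective.
\end{definition}

This is a form of Shapiro's decomposability \cite{Sha}. It holds for all polyhedral functions and for the indicator functions of $C^2$-cone reducible sets. The latter include second-order cones, semidefinite cones, and their products, see \cite{BS}.

Let $g$ be reducible at $\bar z$. We use the notation
\[
D:=\partial\sigma(0),\qquad G:=\Xi\circ F,\qquad B:=G'(\bar x).
\]
Since $\Xi$ is a submersion, there is $\kappa>0$ such that, for $z$ near $\bar z$ and $a$ near $0$,
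\begin{equation}\label{eq:submersion}
\exists z'\colon\quad\Xi(z')=a,\quad\norm{z'-z}\le\kappa\norm{a-\Xi(z)}.
\end{equation}
Moreover, $\sigma$ is the support function of $D$, and \cite[Exercise~10.7]{RW} gives, for $z$ near $\bar z$,
\begin{equation}\label{eq:chain}
\partial g(z)=\{\Xi'(z)^\top\mu\mid\mu\in D,\ \Xi(z)\in N_D(\mu)\}.
\end{equation}
For $y\in\rge\Xi'(\bar z)^\top$, let $\mu(y)$ be the unique solution of $\Xi'(\bar z)^\top\mu=y$. It is linear in $y$, and $\mu(\Lambda)=\{\mu\in D\mid\nabla f_0(\bar x)+B^\top\mu=0\}$. Put
\[
W^\infty(y):=\nabla^2\ip{\mu(y)}G(\bar x),\qquad W(y):=\nabla^2f_0(\bar x)+W^\infty(y).
\]
The \emph{critical cone} is the closed convex cone
\begin{equation}\label{eq:C}
C:=\{d\mid\ip{\nabla f_0(\bar x)}d+\sigma(Bd)\le0\}=\{d\mid Bd\in N_D(\mu(y))\}.
\end{equation}
The second description is valid for each $y\in\Lambda$, because $\ip{\nabla f_0(\bar x)}d=-\ip{\mu(y)}{Bd}$.

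\begin{lemma}\label{lem:reducible}
Let $g$ be reducible at $\bar z$, and let $y\in\Lambda$.
\begin{enumerate}
\item The function $g$ is twice epi-differentiable at $\bar z$ for $y$, and
\[
q_y(d)=\ip{W(y)d}d+\delta_C(d).
\]
Thus, $y$ is quasi-critical if and only if $0\in W(y)d+N_C(d)$ for some $d\neq0$.
\item If $g$ is polyhedral, then $y$ is critical if and only if it is quasi-critical.
\item Let strict complementarity hold, and let $V$ be the span of $D-D$. Then
\begin{equation}\label{eq:SC}
C=\{d\mid Bd\in V^\perp\},\qquad C^\perp=B^\top V=B^\top\bigl(\R_+(D-\mu(y))\bigr).
\end{equation}
Criticality and quasi-criticality of $y$ are both equivalent to degeneracy of the quadratic form of $W(y)$ on the subspace $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\mu:=\mu(y)$. As $t\downarrow0$ and $w'\to w$, the second-order difference quotient of $g$ equals
\[
\frac2t\bigl(\sigma(a)-\ip\mu a\bigr)+\ip\mu{\Xi''(\bar z)[w,w]}+o(1),\qquad a:=\frac{\Xi(\bar z+tw')}t\to\Xi'(\bar z)w.
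\]
The first term is nonnegative. By lower semicontinuity of $\sigma$, it tends to $\infty$ unless $\Xi'(\bar z)w\in N_D(\mu)$. In the latter case, \eqref{eq:submersion} provides $w'=w+O(t)$ with $a=\Xi'(\bar z)w$, and the term vanishes. Hence the quotients epi-converge to
\begin{equation}\label{eq:d2g}
\dd^2g(\bar z,y)(w)=\ip\mu{\Xi''(\bar z)[w,w]}+\delta_{N_D(\mu)}(\Xi'(\bar z)w).
\end{equation}
Together with \eqref{eq:C}, this proves (a).

For polyhedral $g$, we may take $\Xi(z)=z-\bar z$. Then \eqref{eq:d2g} is the indicator function of a polyhedral cone, and the chain rule holds by \cite[Theorem~23.9]{Roc}. This proves (b).

Under strict complementarity, there is $\mu^\circ\in\mu(\Lambda)\cap\ri D$. As $N_D(\mu^\circ)=V^\perp$, the formula for $C$ and the identity $C^\perp=B^\top V$ follow from \eqref{eq:C}. Given $\nu\in V$, choose $\varepsilon>0$ with $\mu^\circ+\varepsilon\nu\in D$. Since $B^\top\mu^\circ=B^\top\mu$, we have $B^\top\nu=\varepsilon^{-1}B^\top(\mu^\circ+\varepsilon\nu-\mu)$. This proves \eqref{eq:SC}. For $d\in C$, the normal cone to $N_D(\mu)$ at $Bd$ is $T_D(\mu)\cap\{Bd\}^\perp=T_D(\mu)$. Using \eqref{eq:proto}, \eqref{eq:d2g}, and $\R_+(D-\mu)\subset T_D(\mu)\subset V$, we obtain
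\[
H(y)d+A^\top D(\partial g)(\bar z,y)(Ad)=W(y)d+B^\top T_D(\mu)=W(y)d+C^\perp.
\]
The left-hand side is empty for $d\notin C$, and (c) follows.
\end{proof}

In analogy with (a), an abnormal multiplier $y$ is called \emph{quasi-critical} if $0\in W^\infty(y)d+N_C(d)$ for some $d\neq0$. For equality constraints, this says that the Hessian of $\ip yF$ at $\bar x$ is degenerate on $\ker F'(\bar x)$. That is the usual criticality condition, written for the Fritz John multiplier $(0,y)$.

\section{Existence of critical multipliers}\label{sec:existence}

\subsection{A theorem of the alternative}

The next result exchanges two quantifiers. If stationary points are absent, a negative direction for one member of a concave family produces a direction which is negative for all members. In particular, it applies to any number of quadratic forms on any closed convex cone.

\begin{theorem}\label{thm:alt}
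Let $\Gamma\subset\R^m$ be nonempty, compact, and convex, and let $\rho>0$. For $y\in\Gamma$, let $q_y\colon\R^n\to\R\cup\{\infty\}$ be lower semicontinuous and positively homogeneous of degree $2$, with $q_y(0)=0$ and $q_y+\rho\norm\cdot^2$ convex. Assume that \eqref{eq:concave} holds on $\Gamma$ and that
\[
e(y,d):=\min_s\bigl\{q_y(s)+2\rho\norm{s-d}^2\bigr\}
\]
is continuous in $y\in\Gamma$ for each $d$. If none of the functions $q_y$ has a nonzero stationary point, then exactly one of the following holds.
\begin{enumerate}
\item We have $q_y(d)>0$ for all $y\in\Gamma$ and $d\neq0$.
\item There is $d\in\R^n$ such that $q_y(d)<0$ for all $y\in\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function minimized in the definition of $e(y,d)$ is strongly convex. Let $p(y,d)$ be its unique minimizer. Then $p(y,d)=d$ if and only if $d$ is stationary for $q_y$. The function $e$ is finite, concave in $y$, and positively homogeneous of degree $2$ in $d$. In particular, $e(y,0)=0$. Furthermore,
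\[
2\rho\norm d^2-e(y,d)=\max_s\bigl\{4\rho\ip sd-q_y(s)-2\rho\norm s^2\bigr\}
\]
is convex and differentiable in $d$, with gradient $4\rho\,p(y,d)$. For differentiable convex functions, pointwise convergence implies locally uniform convergence of values and gradients \cite[Theorems~10.8 and~25.7]{Roc}. Hence $e$ and $p$ are jointly continuous. Since $e(y,\cdot)\le q_y$, we also have
\begin{equation}\label{eq:descent}
e(y,p(y,d))\le q_y(p(y,d))=e(y,d)-2\rho\norm{p(y,d)-d}^2.
\end{equation}

Clearly, (a) and (b) exclude each other. Suppose that (a) fails. Then the compact set
\[
E:=\{(y,d)\in\Gamma\times\Sph\mid e(y,d)\le0\}
\]
contains a point $(y_0,d_0)$.

We first construct a negative direction which depends continuously on $y$. By \eqref{eq:descent} and the absence of stationary points, $e(y,p(y,d))<0$ on $E$. By compactness, there is $\delta>0$ such that
\begin{equation}\label{eq:step}
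e(y',p(y,d))<0\qquad\text{whenever }(y,d)\in E,\ y'\in\Gamma,\ \norm{y'-y}\le\delta.
\end{equation}
In particular, $p\ne0$ on $E$. Choose an integer $J\ge1$ with $\operatorname{diam}\Gamma\le J\delta$. For $y\in\Gamma$, put $y^j:=y_0+\frac jJ(y-y_0)$ and define
\[
d^0(y):=d_0,\qquad d^{j+1}(y):=\frac{p(y^j,d^j(y))}{\norm{p(y^j,d^j(y))}},\qquad j=0,\ldots,J-1.
\]
By induction and \eqref{eq:step}, these mappings are well defined and continuous, and $e(y^j,d^j(y))<0$ for $j\ge1$. Thus $e(y,d^J(y))<0$ for all $y\in\Gamma$.

Next, consider the mapping which assigns to $y\in\Gamma$ the set of maximizers of $e(\cdot,d^J(y))$ over $\Gamma$. Its graph is closed, and its values are nonempty and convex. By Kakutani's theorem, it has a fixed point $y^*$. With $d^*:=d^J(y^*)$, we get
\[
e(y,d^*)\le e(y^*,d^*)<0\qquad\text{for all }y\in\Gamma.
\]

It remains to pass from $e$ to $q$. Put $\Phi(y,s):=q_y(s)+2\rho\norm{s-d^*}^2$ and $s^*:=p(y^*,d^*)$. Fix $y\in\Gamma$. For $t\in(0,1)$, let $y_t:=(1-t)y^*+ty$ and $s_t:=p(y_t,d^*)$. By \eqref{eq:concave},
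\[
e(y^*,d^*)\ge e(y_t,d^*)=\Phi(y_t,s_t)\ge(1-t)e(y^*,d^*)+t\,\Phi(y,s_t).
\]
Hence $q_y(s_t)\le\Phi(y,s_t)\le e(y^*,d^*)$. As $t\downarrow0$, we have $s_t\to s^*$, and lower semicontinuity gives $q_y(s^*)\le e(y^*,d^*)<0$. Since $s^*$ does not depend on $y$, (b) holds.
\end{proof}

\begin{lemma}\label{lem:applies}
Let $g$ be twice epi-differentiable at $\bar z$ for every multiplier, let $\Gamma\subset\Lambda$ be nonempty, compact, and convex, and let $\varepsilon\ge0$. Suppose that $\Gamma\subset\ri\Lambda$ or that $g$ is reducible at $\bar z$. If none of the functions $q_y+\varepsilon\norm\cdot^2$, $y\in\Gamma$, with $q_y$ from \eqref{eq:q}, has a nonzero stationary point, then Theorem~\ref{thm:alt} applies to them.
\end{lemma}
\begin{proof}
We take $\rho>\max_{y\in\Gamma}\norm{H(y)}$. Only the continuity of $e(\cdot,d)$ needs an argument. If $\Gamma\subset\ri\Lambda$, we choose $\rho$ so that this bound holds on a compact convex neighborhood of $\Gamma$ in $\ri\Lambda$. There, $e(\cdot,d)$ is finite and concave, so it is continuous on $\Gamma$. If $g$ is reducible, Lemma~\ref{lem:reducible} gives $|q_y(s)-q_{y'}(s)|\le\norm{W(y)-W(y')}\norm s^2$ on the common domain $C$. The minimizers $p(y,d)$ are bounded uniformly in $y$, because $q_y\ge-\rho\norm\cdot^2$ and $q_y(0)=0$. Continuity follows.
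\end{proof}

A first consequence needs neither reducibility nor a qualification condition.

\begin{corollary}\label{cor:weak}
Let $g$ be twice epi-differentiable at $\bar z$ for every multiplier, and let the weak SOSC hold. Then either $\ri\Lambda$ contains a quasi-critical multiplier, or SOSC holds at every $y\in\ri\Lambda$.
\end{corollary}
\begin{proof}
If $q_y(d)>0$, then by \eqref{eq:concave} this inequality persists when $y$ is moved slightly towards a point of $\ri\Lambda$. Hence the relatively open sets $\{d\in\Sph\mid q_y(d)>0\}$, $y\in\ri\Lambda$, cover $\Sph$. Let $y_1,\ldots,y_r$ define a finite subcover. Suppose that $\ri\Lambda$ contains no quasi-critical multiplier, and let $y\in\ri\Lambda$. Theorem~\ref{thm:alt} applies to $\Gamma:=\conv\{y,y_1,\ldots,y_r\}$, and alternative (b) is impossible.
\end{proof}

\subsection{Critical multipliers at local minimizers}

To treat arbitrary local minimizers, we need a second-order necessary condition. Under the basic qualification condition, the following one is standard, see \cite{BS}. We show that only a quasi-critical abnormal multiplier can make it fail.

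\begin{lemma}\label{lem:necessary}
Let $g$ be reducible at $\bar z$, let $\bar x$ be a local minimizer of \eqref{eq:CP}, and suppose that no abnormal multiplier is quasi-critical. Then $\sup_{y\in\Lambda}q_y(d)\ge0$ for all $d\in\R^n$.
\end{lemma}
\begin{proof}
Otherwise, there are $d\in C\cap\Sph$ and $\theta>0$ with $q_y(d)+2\theta<0$ for all $y\in\Lambda$. Consider the closed convex cone $K:=\epi\sigma$ and the mapping
\[
\Psi(x):=\bigl(G(x),\,f_0(\bar x)-f_0(x)-\theta\norm{x-\bar x}^2\bigr).
\]
Near $\bar x$, the inclusion $\Psi(x)\in K$ means $f(x,0)\le f(\bar x,0)-\theta\norm{x-\bar x}^2$. Hence $\psi(x):=\dist(\Psi(x),K)$ is positive for all $x\ne\bar x$ in some closed ball $U$ around $\bar x$. Note also that $C=\{s\mid\Psi'(\bar x)s\in K\}$.

The nonzero elements $\eta$ of $P:=K^\circ\cap\ker\Psi'(\bar x)^\top$ are of two kinds. Those of the first kind are the positive multiples of $(\mu(y),-1)$ with $y\in\Lambda$. For them, $\ip\eta{\Psi''(\bar x)[d,d]}$ is a positive multiple of $q_y(d)+2\theta$, hence negative. Those of the second kind are the vectors $(\mu(y),0)$ with $y$ abnormal. For them,
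\[
\ip\eta{\Psi''(\bar x)[d,d]}=\ip{W^\infty(y)d}d\le0,
\]
because $y$ is a recession direction of $\Lambda$ and $y'\mapsto q_{y'}(d)$ is bounded above on $\Lambda$. Consequently,
\[
\Psi''(\bar x)[d,d]\in P^\circ=\operatorname{cl}\bigl(K-\rge\Psi'(\bar x)\bigr).
\]
For each $k\in\mathbb N$, we thus find $\zeta_k$ with $\dist(\Psi'(\bar x)\zeta_k+\frac12\Psi''(\bar x)[d,d],K)<k^{-2}$. Since $\Psi'(\bar x)d\in K$, a Taylor expansion gives $\psi(\bar x+td+t^2\zeta_k)\le t^2k^{-2}$ for all small $t>0$. Hence there are $t_k\downarrow0$ and points $x_k=\bar x+t_kd+o(t_k)$ with $\psi(x_k)\le t_k^2k^{-2}$.

Let $x_k'$ minimize $\psi(x)+k^{-1}\norm{x-x_k}^2$ over $U$. Then $\norm{x_k'-x_k}^2\le t_k^2/k$, so $x_k'=\bar x+t_kd+o(t_k)$. For large $k$, the point $x_k'$ is interior to $U$ and $\psi(x_k')>0$. Outside $K$, the distance to $K$ is differentiable, and its gradient is a unit vector in $K^\circ$. Therefore,
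\[
\Psi'(x_k')^\top\eta_k=-\tfrac2k(x_k'-x_k)=o(t_k)
\]
for unit vectors $\eta_k\in K^\circ$. Along a subsequence, $\eta_k\to\eta\in P\setminus\{0\}$. With $R:=\nabla^2\ip\eta\Psi(\bar x)$, expanding $\Psi'$ yields
\[
t_k^{-1}\Psi'(\bar x)^\top\eta_k\to-Rd.
\]
The vectors on the left lie in $C^\circ$. Thus $-Rd\in C^\circ$, and in particular $\ip{Rd}d\ge0$. So $\eta$ is of the second kind, $R=W^\infty(y)$ for an abnormal multiplier $y$, and $\ip{Rd}d=0$. We conclude that $-Rd\in C^\circ\cap\{d\}^\perp=N_C(d)$. Hence $y$ is quasi-critical, a contradiction.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $g$ be reducible at $\bar z$, and let $\bar x$ be a local minimizer of \eqref{eq:CP}. Assume one of the following conditions.
\begin{enumerate}[label=\textup{(Q\arabic*)}]
\item No abnormal multiplier is quasi-critical. This is trivially true under the basic qualification condition.
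\item There is $\beta_0>0$ such that $f(x,u)+\beta_0\norm u\ge f(\bar x,0)$ for all $(x,u)$ near $(\bar x,0)$.
\end{enumerate}
Then the following statements are equivalent.
\begin{enumerate}
\item No multiplier is quasi-critical.
\item SOSC holds at every multiplier.
\end{enumerate}
If $g$ is polyhedral or strict complementarity holds, they are also equivalent to the following one.
\begin{enumerate}[start=3]
\item No multiplier is critical.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:sosc} and Lemma~\ref{lem:reducible}, it suffices to show that (a) implies $q_y\ge0$ for all $y\in\Lambda$.

Assume (a) and (Q1). We claim that, for all small $\varepsilon>0$, none of the functions $q_y+\varepsilon\norm\cdot^2$, $y\in\Lambda$, has a nonzero stationary point. Otherwise, there are $\varepsilon_k\downarrow0$, $y_k\in\Lambda$, and $d_k\in\Sph$ with
\[
0\in W(y_k)d_k+\varepsilon_kd_k+N_C(d_k).
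\]
The graph of $N_C$ is closed. If $(y_k)$ has an accumulation point, that point is a quasi-critical multiplier. If $\norm{y_k}\to\infty$, we divide by $\norm{y_k}$ and obtain a quasi-critical abnormal multiplier in the limit. Both cases are excluded, and the claim follows.

Fix such an $\varepsilon$. By Lemma~\ref{lem:necessary}, the relatively open sets $\{d\in\Sph\mid q_y(d)+\varepsilon>0\}$, $y\in\Lambda$, cover $\Sph$. Let $y_1,\ldots,y_r$ define a finite subcover. Given $y\in\Lambda$, Lemma~\ref{lem:applies} allows us to apply Theorem~\ref{thm:alt} to the shifted functions on $\conv\{y,y_1,\ldots,y_r\}$. They have no common negative direction, so $q_y+\varepsilon>0$ on $\Sph$. Letting $\varepsilon\downarrow0$ gives $q_y\ge0$.

Now assume (a) and (Q2). We reduce this case to the previous one by penalization. Fix $y\in\Lambda$, put $\mu:=\mu(y)$, and take $\beta>\max\{\norm\mu,\kappa\beta_0\}$ with $\kappa$ from \eqref{eq:submersion}. The support function of $D\cap\beta\B$ is
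\[
\sigma_\beta(a)=\min_{a'}\{\sigma(a')+\beta\norm{a'-a}\}.
\]
Since $\sigma\ge\ip\mu\cdot$, the minimum is attained. Comparison with $a'=0$ shows that every minimizer satisfies $(\beta-\norm\mu)\norm{a'-a}\le(\beta+\norm\mu)\norm a$. Let $x$ be near $\bar x$, and let $a'$ be a minimizer for $a=G(x)$. Then $a'$ is near $0$, and \eqref{eq:submersion} provides $u$ with $\Xi(F(x)+u)=a'$ and $\norm u\le\kappa\norm{a'-a}$. Hence
\[
f_0(x)+g(\bar z)+\sigma_\beta(G(x))=f(x,u)+\beta\norm{a'-a}\ge f(x,u)+\beta_0\norm u\ge f(\bar x,0).
\]
Thus $\bar x$ is a local minimizer of $f_0+\sigma_\beta\circ G$. Near $\bar x$, this is a problem of type \eqref{eq:CP} with a reducible outer function. Its multiplier set is $\mu(\Lambda)\cap\beta\B$, so it has no abnormal multipliers. Its critical cone is $C$, by \eqref{eq:C} and $N_{D\cap\beta\B}(\mu)=N_D(\mu)$. The function \eqref{eq:q} associated with its multiplier $\mu(y')$ is therefore $q_{y'}$. The first part of the proof applies and gives $q_y\ge0$.
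\end{proof}

\begin{remark}
Condition (Q2) is calmness of the optimization problem, which amounts to exact penalization, see \cite{Bur}. It holds at a local minimizer whenever the system $(F(x),\alpha)\in\epi g$ is metrically subregular at $(\bar x,g(\bar z))$. To see this, let $(x,u)$ be near $(\bar x,0)$ with $f(x,u)<f(\bar x,0)$. By lower semicontinuity, $\alpha:=g(F(x)+u)$ is near $g(\bar z)$. Subregularity gives $(x',\alpha')$ within distance $O(\norm u)$ of $(x,\alpha)$ with $g(F(x'))\le\alpha'$. Hence $f(\bar x,0)\le f_0(x')+\alpha'\le f(x,u)+O(\norm u)$.
\end{remark}

The next corollary requires no qualification condition and no second-order condition. The set $\Lambda$ contains a line whenever the problem has equality constraints with linearly dependent gradients.

\begin{corollary}\label{cor:line}
Let $g$ be reducible at $\bar z$, and let $\bar x$ be a local minimizer of \eqref{eq:CP}. If $\Lambda$ contains a line and $C\ne\{0\}$, then some multiplier or some abnormal multiplier is quasi-critical.

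In particular, let $\bar x$ be a local minimizer of $f_0$ subject to $F(x)=0$ at which a multiplier exists, and let $F'(\bar x)$ be neither surjective nor injective. Then there is $(\alpha,y)\neq0$ with $\alpha\geq0$ such that $\alpha f_0+\ip yF$ has zero gradient at $\bar x$ and its Hessian there is degenerate on $\ker F'(\bar x)$.
\end{corollary}
\begin{proof}
Otherwise, (Q1) and statement (a) of Theorem~\ref{thm:main} hold, so SOSC holds on $\Lambda$. Let $y+\R\eta\subset\Lambda$ with $\eta\ne0$. For $d\in C$, the affine function $t\mapsto q_{y+t\eta}(d)$ is nonnegative on $\R$. Hence $\ip{W^\infty(\eta)d}d=0$ on $C$. Every $d\in C$ then minimizes this form over $C$, so the abnormal multiplier $\eta$ is quasi-critical. This is a contradiction. For equality constraints, $C=\ker F'(\bar x)$.
\end{proof}

The following examples mark the limits of these results. Example~\ref{ex:nonreducible} will show that reducibility cannot be dropped either.

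\begin{example}
Let $g=\delta_{\{0\}}$, $f_0(x)=x_1x_2$, and $\bar x=0\in\R^2$. For $F(x)=x_1^2-x_2^2$, all nontrivial combinations of the two Hessians are nonsingular. Here $\bar x$ is not a local minimizer, so minimality is essential in Corollary~\ref{cor:line}. For $F(x)=x_1^2$, the point $\bar x$ is a minimizer and $\det H(y)=-1$ for all $y\in\Lambda=\R$. No multiplier is critical and none satisfies SOSC. Thus some condition like (Q1) or (Q2) is needed in Theorem~\ref{thm:main}.
\end{example}

\begin{example}\label{ex:quasi}
Without polyhedrality or strict complementarity, statement (c) of Theorem~\ref{thm:main} can be weaker than (a). Consider
\[
\min_x\quad x_1+x_2x_3\quad\text{s.t.}\quad-x_1\le0,\quad-\begin{pmatrix}x_1-x_3^2&x_2\\x_2&x_3\end{pmatrix}\preceq0.
\]
Feasible points satisfy $x_3^2\le x_1$ and $x_2^2\le x_1x_3$, hence $|x_2x_3|\le x_1\sqrt{x_3}$. So $\bar x=0$ is a local minimizer. The basic qualification condition holds, the multipliers are $y(s)=(1-s,\operatorname{diag}(s,0))$ with $s\in[0,1]$, and $C=\R_+d$ for $d=(0,0,1)$. As $q_{y(s)}(d)=2s$, SOSC holds for $s>0$, while $y(0)$ is quasi-critical.

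Criticality of $y(0)$ would require a scalar $\eta_0$ and a symmetric matrix $\eta$ with
\[
(0,1,0)=H(y(0))d=(\eta_0+\eta_{11},\,2\eta_{12},\,\eta_{22}).
\]
Moreover, $\eta\succeq0$ because the matrix part of $y(0)$ vanishes. This is impossible, so no multiplier is critical.
\end{example}

\section{Dimension of the set of critical multipliers}\label{sec:dim}

Let $g$ be reducible at $\bar z$ and let strict complementarity hold. By Lemma~\ref{lem:reducible}(c), the set
\[
Z:=\{y\in\ri\Lambda\mid y\text{ is critical}\}
\]
is the zero set of a polynomial in an open subset of the affine hull of $\Lambda$. It therefore has a local dimension $\dim_yZ$ at each of its points, see \cite{BCR}. A real polynomial can vanish on a set of any dimension, but here only a few values are possible.

We use Stiefel--Whitney classes \cite{MSt} and the following result of Milnor \cite[Theorem~1]{Mil}: \emph{if a real vector bundle over the sphere of dimension $j\ge1$ has a nonzero class $w_j$, then $j\in\{1,2,4,8\}$.}

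\begin{theorem}\label{thm:dim}
Let $g$ be reducible at $\bar z$, and let strict complementarity hold. Suppose that, for each $d\in C\setminus\{0\}$, there is $y\in\Lambda$ with $q_y(d)\ne0$. This is the case under the weak SOSC. Then
\[
\dim\Lambda-\dim_yZ\in\{1,2,3,5,9\}\qquad\text{for all }y\in Z.
\]
\end{theorem}
\begin{proof}
We identify the affine hull of $\Lambda$ with $\R^k$. Let $\widehat W(y)$ be the symmetric operator on the subspace $C$ which represents $q_y$. It is affine in $y$, and $Z$ consists of those $y\in\ri\Lambda$ for which it is singular.

Fix a point of $Z$ at which the local dimension is $k-c$. Choose an open ball $U\subset\ri\Lambda$ around it with $\dim(Z\cap U)=k-c$. The semialgebraic set $Z\cap U$ has a finite stratification into smooth manifolds on which the rank of $\widehat W$ is constant \cite[Chapter~9]{BCR}. A stratum $\Sigma$ of the maximal dimension $k-c$ is relatively open in $Z$. Pick $y_0\in\Sigma$, and put
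\[
X:=\ker\widehat W(y_0),\qquad r:=\dim X\ge1.
\]
Write $\widehat W(y_0+\eta)=\widehat W(y_0)+\dot W(\eta)$ with $\dot W$ linear, and define a quadratic mapping $Q\colon X\to\R^k$ by
\[
\ip{Q(d)}\eta=\ip{\dot W(\eta)d}d.
\]
If $Q(d)=0$, then $q_y(d)=0$ for all $y\in\Lambda$. Hence $Q(d)\ne0$ for $d\in X\setminus\{0\}$.

We show that $Q$ takes its values in the normal space $N$ of $\Sigma$ at $y_0$. Let $y(t)$ be a smooth curve in $\Sigma$ with $y(0)=y_0$, and let $d\in X$. Since the rank is constant on $\Sigma$, there are $d(t)\in\ker\widehat W(y(t))$ with $d(t)\to d$ as $t\to0$. Then
\[
0=\ip{\widehat W(y(t))d(t)}d=\ip{\dot W(y(t)-y_0)d(t)}d.
\]
Dividing by $t$ gives $\ip{Q(d)}{y'(0)}=0$ in the limit. In particular, $c=\dim N\ge1$.

Suppose now that $c\notin\{1,2,3,5,9\}$. The diagonal block of $\widehat W(y_0+\eta)$ belonging to $C\cap X^\perp$ is invertible for small $\eta$. Let $S(\eta)$ be its Schur complement. This symmetric operator on $X$ depends continuously on $\eta$, is singular exactly when $\widehat W(y_0+\eta)$ is, and satisfies
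\begin{equation}\label{eq:schur}
\ip{S(\eta)d}d=\ip{Q(d)}\eta+O(\norm\eta^2)
\end{equation}
uniformly for unit vectors $d\in X$. Let $\Sph_\varepsilon:=\{\eta\in N\mid\norm\eta=\varepsilon\}$, a sphere of dimension $c-1$. Near $y_0$, the set $Z$ coincides with $\Sigma$. For small $\varepsilon>0$, the operator $S(\eta)$ is therefore nonsingular for all $\eta\in\Sph_\varepsilon$. Its positive and negative spectral subspaces form vector bundles $E_+$ and $E_-$ over $\Sph_\varepsilon$. As this sphere is connected, their ranks are constant, and they add up to $r$.

Since $Q$ is even, it defines a continuous mapping on the projective space of $X$,
\[
\phi\colon\mathbb P(X)\to\Sph_\varepsilon,\qquad\phi([d]):=\varepsilon\,Q(d)/\norm{Q(d)}.
\]
By \eqref{eq:schur}, for small $\varepsilon$ and all $d\in X\setminus\{0\}$,
\[
\ip{S(\phi([d]))d}d>0,\qquad\ip{S(-\phi([d]))d}d<0.
\]
The second inequality shows that $E_-\ne0$, so
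\begin{equation}\label{eq:rank}
\operatorname{rank}E_+\le r-1.
\end{equation}
The first shows that the orthogonal projection of $d$ onto the fiber of $E_+$ over $\phi([d])$ is nonzero. This projection embeds the tautological line bundle $\gamma$ of $\mathbb P(X)$ into $\phi^*E_+$. Thus $\phi^*E_+\cong\gamma\oplus E'$ for some bundle $E'$.

Since $c-1\notin\{1,2,4,8\}$, Milnor's theorem implies that the total Stiefel--Whitney class of $E_+$ equals $1$. The cohomology ring of $\mathbb P(X)$ with coefficients in $\mathbb Z_2$ is $\mathbb Z_2[\xi]/(\xi^r)$, and $w(\gamma)=1+\xi$. The Whitney product formula gives
\[
w(E')=(1+\xi)^{-1}=1+\xi+\dots+\xi^{r-1}.
\]
Hence $\operatorname{rank}E'\ge r-1$ and $\operatorname{rank}E_+\ge r$, contradicting \eqref{eq:rank}.
\end{proof}

Combining this with Corollary~\ref{cor:weak} and Lemma~\ref{lem:reducible}(c) gives a dichotomy.

\begin{corollary}
Let $g$ be reducible at $\bar z$, and let strict complementarity and the weak SOSC hold. Then either SOSC holds at every multiplier in $\ri\Lambda$, or $Z$ is nonempty and $\dim Z\ge\dim\Lambda-9$. In the second case, there are infinitely many critical multipliers unless $\dim\Lambda\in\{1,2,3,5,9\}$.
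\end{corollary}

\begin{example}
All five codimensions occur. Let $f_0=0$, $g=\norm\cdot_1$, and $\bar x=0$. For $F(x)=x^2$ on $\R$, we have $\Lambda=[-1,1]$ and $Z=\{0\}$. Next, let $\mathbb A$ be the algebra of real numbers, complex numbers, quaternions, or octonions, of dimension $j\in\{1,2,4,8\}$. Consider the Hopf map
\[
F\colon\mathbb A^2\to\R\times\mathbb A,\qquad F(a,b):=(\norm a^2-\norm b^2,\,2a\bar b).
\]
Then $\Lambda=[-1,1]^{j+1}$ and $C=\R^{2j}$. The basic qualification condition and strict complementarity hold. So does the weak SOSC, because $q_y(d)=2\ip y{F(d)}$ and $\norm{F(d)}=\norm d^2$. For $y=(\tau,w)$, the identity $\ip w{a\bar b}=\ip a{wb}$ gives
\[
\tfrac12H(y)=\begin{pmatrix}\tau I&L_w\\L_w^\top&-\tau I\end{pmatrix},
\]
where $L_w$ is left multiplication by $w$. As $L_w^\top L_w=L_wL_w^\top=\norm w^2I$, the square of this matrix is $\norm y^2I$. Hence $Z=\{0\}$ has codimension $j+1$.
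\end{example}

\begin{example}
Without strict complementarity, any codimension $k\ge1$ occurs, even for polyhedral $g$. For $a,b\in\R^k$, put $s:=\sum_i(a_i+b_i)$ and consider
\[
\min_{a,b}\quad\ip ab+\norm{s\,(a-b)}_1\quad\text{s.t.}\quad a\ge0,\ b\ge0
\]
at the origin. The multipliers of the sign constraints vanish, so we may identify $\Lambda$ with $[-1,1]^k$. On $C=\R^{2k}_+$, we have $\frac12q_y(a,b)=\ip ab+s\ip y{a-b}$. Choosing $y$ as a small positive multiple of $a-b$ verifies the weak SOSC. The multiplier $0$ is critical, as any $(a,0)$ with $0\neq a\ge0$ minimizes $q_0$.

Conversely, let $(a,b)$ be stationary for $q_y$ with $s=1$, and put $\tau:=\ip y{a-b}$. Then
\[
0\le b_i+y_i+\tau\ \perp\ a_i\ge0,\qquad0\le a_i-y_i+\tau\ \perp\ b_i\ge0,
\]
and $q_y(a,b)=0$ gives $\tau=-\ip ab\le0$. If $a_i>0=b_i$, then $y_i=-\tau$. If $b_i>0=a_i$, then $y_i=\tau$. If both are positive, then $2y_i=a_i-b_i$. So $y_i(a_i-b_i)\ge0$ for all $i$, which forces $\tau=\ip ab=0$. The third case is now excluded, and the first two give $y_i=0$. If $a_i=b_i=0$, the two inequalities give $y_i=0$ as well. Thus $0$ is the only critical multiplier.
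\end{example}

\section{Strict complementarity and isolated calmness of the perturbation mapping}\label{sec:sc}

Let $h=(d^v,d^u,d^x)\ne0$. Following \cite[Definition~2.2]{BM}, the mapping $Y$ is \emph{fuzzy inner calm*} at $(0,0,\bar x)$ in direction $h$ (with respect to its domain) in either of two cases. The first is $h\notin T_{\dom Y}(0,0,\bar x)$. The second is that there are $t_k\downarrow0$, $h_k\to h$, a vector $y$, and
\[
y_k\in Y\bigl((0,0,\bar x)+t_kh_k\bigr)\qquad\text{with}\qquad\norm{y_k-y}=O(t_k).
\]
It was conjectured in \cite[Remark~3.11]{BM} that strict complementarity ensures this property. This is false already for linear semidefinite programs.

\begin{example}\label{ex:sdp}
Let $g$ be the indicator function of the cone of negative semidefinite $3\times3$ matrices. With the matrix units $E_{ij}$, put
\[
f_0(x):=-x_1,\qquad F(x):=x_1I+x_2(E_{22}-E_{33})+x_3(E_{23}+E_{32}).
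\]
The unique minimizer is $\bar x=0$, and
\[
\nabla_xL(x,y)=(\operatorname{tr}y-1,\ y_{22}-y_{33},\ 2y_{23}).
\]
The basic qualification condition holds, and $I/3$ is a strictly complementary multiplier. For small $t>0$, the vectors
\[
a_t:=(\sqrt{1-2t},\sqrt t,\sqrt t)^\top,\qquad b_t:=(-\sqrt{t/(1-2t)},0,1)^\top
\]
are orthogonal. Therefore $a_ta_t^\top\in Y((0,0,2t),-tb_tb_t^\top,0)$, and $h:=((0,0,2),-E_{33},0)$ is tangent to $\dom Y$.

Suppose that $Y$ is fuzzy inner calm* in direction $h$. Write $(v_k,u_k,x_k):=t_kh_k$, $z_k:=F(x_k)+u_k$, and $y_k=y+t_k\eta_k$, where we may assume $\eta_k\to\eta$. Then $y_k\succeq0$, $z_k\preceq0$, $\ip{y_k}{z_k}=0$, and $z_k/t_k\to-E_{33}$. It follows that $y\in\Lambda$ and $y_{33}=0$, which forces $y=E_{11}$. Hence the lower right $2\times2$ block of $\eta$ is positive semidefinite, and $\eta_{23}=1$. On the other hand,
\[
t_k\ip{\eta_k}{z_k}=-\ip y{z_k}\ge0
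\]
gives $\eta_{33}\le0$. This is a contradiction.
\end{example}

The direction in this example has $d^u\ne0$. The characterization of isolated calmness in \cite{BM} uses only directions $(0,0,d^x)$. For reducible functions, the conjecture holds in these directions.

\begin{proposition}\label{prop:fic}
Let $g$ be reducible at $\bar z$, and let the basic qualification condition and strict complementarity hold. Then $Y$ is fuzzy inner calm* at $(0,0,\bar x)$ in every nonzero direction $(d^v,0,d^x)$.
\end{proposition}
\begin{proof}
We may assume that the direction is tangent to $\dom Y$. Choose $t_k\downarrow0$ and $y_k\in Y(v_k,u_k,x_k)$ with $(v_k,u_k,x_k-\bar x)/t_k\to(d^v,0,d^x)$. The mapping $Y$ is locally bounded and has a closed graph \cite[Proposition~3.2]{BM}, so we may assume $y_k\to y\in\Lambda$. Put $z_k:=F(x_k)+u_k$. By \eqref{eq:chain}, $y_k=\Xi'(z_k)^\top\mu_k$ with $\mu_k\in D$ and $\Xi(z_k)\in N_D(\mu_k)$. We have $\mu_k\to\mu:=\mu(y)$ and $\Xi(z_k)/t_k\to Bd^x$. Hence $Bd^x\in N_D(\mu)$, i.e., $d^x\in C$. Since $u_k=o(t_k)$,
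\begin{equation}\label{eq:expansion}
v_k=\nabla f_0(x_k)+G'(x_k)^\top\mu_k+o(t_k)=B^\top(\mu_k-\mu)+t_kW(y)d^x+o(t_k).
\end{equation}
Thus $d^v-W(y)d^x$ lies in the subspace $B^\top V$. By \eqref{eq:SC}, it equals $B^\top\nu$ for some $\nu\in\R_+(D-\mu)$.

For small $t>0$, put $x_t:=\bar x+td^x$. By \eqref{eq:submersion}, there is $u_t=o(t)$ such that $z_t:=F(x_t)+u_t$ satisfies $\Xi(z_t)=tBd^x$. This vector belongs to $V^\perp$, so it is normal to $D$ at every point of $D$. As $\mu+t\nu\in D$, we get
\[
y_t:=\Xi'(z_t)^\top(\mu+t\nu)\in\partial g(z_t),\qquad\norm{y_t-y}=O(t).
\]
The expansion \eqref{eq:expansion} now gives $v_t:=\nabla_xL(x_t,y_t)=td^v+o(t)$. Since $y_t\in Y(v_t,u_t,x_t)$, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:IC}
Let the basic qualification condition hold. Suppose that $g$ is polyhedral, or that $g$ is reducible at $\bar z$ and strict complementarity holds. Then the following statements are equivalent.
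\begin{enumerate}
\item The mapping $M$ is isolatedly calm at $((0,0),\bar x)$.
\item No multiplier is critical.
\end{enumerate}
If $\bar x$ is a local minimizer, they are also equivalent to each of the following ones.
\begin{enumerate}[start=3]
\item SOSC holds at every multiplier.
\item SOSC holds at every extreme point of $\Lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \cite[Corollary~4.3]{BM}, (a) holds if and only if (b) holds and $Y$ is fuzzy inner calm* in all directions $(0,0,d^x)$ with $d^x\ne0$. The latter property follows from \cite[Remark~3.11]{BM} for polyhedral $g$, and from Proposition~\ref{prop:fic} in the other case. At a local minimizer, (b) and (c) are equivalent by Theorem~\ref{thm:main}. Finally, $\Lambda$ is compact, hence the convex hull of its extreme points. So (d) implies (c) by \eqref{eq:concave}.
\end{proof}

For indicator functions under strict complementarity, the equivalence of (a) and (b) is closely related to the error bound characterization of a single noncritical multiplier in \cite[Theorem~5.10]{MS19}. For nonlinear programs, the implication from (c) to (a) is due to Robinson \cite{Rob}, and (d) involves only finitely many multipliers.

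Our last example shows that reducibility is needed in Theorem~\ref{thm:main} and in Proposition~\ref{prop:fic}.

\begin{example}\label{ex:nonreducible}
Let $f_0(x):=-x^2/2$, $F(x):=(x,0)$, and
\[
g(z):=\bigl(\max\{0,|z_1|^{3/2}-z_2\}\bigr)^{4/3}.
\]
The function $g$ is convex and continuously differentiable, so the basic qualification condition and strict complementarity hold. The objective is $x^2/2$, its minimizer is $\bar x=0$, and $\Lambda=\{0\}$. The quotients
\[
t^{-2}g(tw)=\bigl(\max\{0,|w_1|^{3/2}-t^{-1/2}w_2\}\bigr)^{4/3}
\]
epi-converge to the indicator function of $\{w\mid w_2\ge0\}$. Thus $q_0(d)=-d^2$. The multiplier is not quasi-critical, hence not critical, and yet SOSC fails.

Direct differentiation shows that $x\in M(0,(0,\frac78x^{3/2}))$ for all $x>0$. So $M$ is not isolatedly calm at $((0,0),0)$. By \cite[Corollary~4.3]{BM}, $Y$ fails to be fuzzy inner calm* in some direction $(0,0,d^x)$.
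\end{example}

\section{Concluding remarks}\label{sec:concl}

Noncriticality of one multiplier is weaker than SOSC at that multiplier. For nonlinear programs, and for reducible problems under strict complementarity, we have shown that this difference disappears at local minimizers satisfying (Q1) or (Q2) once the conditions are imposed on all multipliers. Any criterion which excludes critical multipliers there must imply SOSC on the whole multiplier set.

This bears on an algorithmic concern raised in \cite[Section~4]{BM}. With inequality constraints, the subproblems of stabilized SQP may be unsolvable although all multipliers are noncritical \cite[Example~1]{IS12}. At the minimizers of nonlinear programs covered by Theorem~\ref{thm:main}, this cannot happen near the primal-dual solution set. The local convergence theory under SOSC from \cite{FS} then applies at every multiplier.

One question we leave open is which codimensions can occur when strict complementarity fails by only a bounded amount, for instance for a fixed number of inequality constraints. The proof of Theorem~\ref{thm:dim} uses the symmetry $d\mapsto-d$ of the critical cone, which is then lost.

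\end{document}
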